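# The number of support points of the least favourable prior for a constrained binomial probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the support points of the least favourable prior for the estimation of a binomial probability under quadratic loss, when the probability is known to lie in a fixed interval $[a,1-a]$ with $0<a<1/2$. For sample size $n$ their number is asymptotically $C(a)\,n^{3/4}$. The constant and the limiting density of the points are given explicitly. Without the constraint more than $n/2$ points are required, although the two minimax risks are asymptotically the same. For a non-symmetric interval in $(0,1)$ with $1/2$ in its interior, the same density is obtained between $1/2$ and the nearer end point.

AMS subject classification: 62C20, 62C10

Keywords and phrases: binomial distribution, constrained parameter space, least favourable distribution, quadratic loss, number of support points, Carleman estimate

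## 1 Introduction

Let $X$ have the binomial distribution

$$P_\theta(X=k)=B_{n,k}(\theta):=\binom nk\theta^k(1-\theta)^{n-k},\qquad 0\le k\le n,$$

and let $\theta\in[a,b]$ be estimated under quadratic loss. Berry (1989) and Marchand and MacGibbon (2000) found minimax rules for small samples and for short intervals. Braess and Dette (2004) showed that a constraint with $a<1/2<b$ leaves the minimax risk asymptotically unchanged. Their argument is that the $\mathrm{Beta}(\sqrt n/2,\sqrt n/2)$ prior, which is least favourable on $[0,1]$, has very little mass outside $[a,b]$.

We ask what such a constraint does to the least favourable prior itself. On $[0,1]$ a prior is least favourable precisely when it shares its first $n+1$ moments with the beta prior [see Hodges and Lehmann (1950)]. By Gaussian quadrature, the smallest possible support then has $\lceil n/2\rceil+1$ points. We prove that on $[a,1-a]$, with $0<a<1/2$ fixed, every least favourable prior has

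$$\frac{n^{3/4}}{2\pi}\int_a^{1-a}\Big\{\frac1{2\theta(1-\theta)}\log\frac{\theta(1-\theta)}{a(1-a)}\Big\}^{1/2}d\theta\;(1+o(1))\tag{1.1}$$

support points. Thus the end points, which carry almost no mass, determine the spacing of the support even at the centre.

To our knowledge the order of growth was not known. General upper bounds are linear in $n$; see Dytso, Goldenbaum, Poor and Shamai (2022). The closest results concern priors which maximize mutual information. There Mattingly, Transtrum, Abbott and Machta (2018) and Abbott and Machta (2019) predicted of the order of $L^{4/3}$ points on an interval of Fisher length $L$. For the Gaussian channel a lower bound of this order is due to Firdaus, Barletta and Dytso (2026), and the asymptotic count is the subject of the preprints arXiv:2612.08808 and arXiv:2612.10235. Baniasadi, Favano, Barletta and Dytso (2026) obtained a lower bound of order $\sqrt{n\log\log n}$ for the binomial channel. For a bounded normal mean under quadratic loss, Barletta and Dytso (2026b) proved a lower bound of order $L\sqrt{\log L}$. In our problem $L$ is of order $\sqrt n$, so (1.1) is of order $L^{3/2}$ and does not follow the $4/3$ law.

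The lower bound in (1.1) uses a principle of Wang, Barletta and Dytso (2025): a mixture which is very close to a smooth one must have many components. Barletta and Dytso (2026a) met the exponent $3/2$ in an upper bound for channel inputs which are optimal up to an exponentially small error. Our main task is the upper bound for the exact optimizer. We show that a surplus of support points anywhere would force exponential decay in a limit problem at the end point, and that such decay is impossible. Both steps use exponential weights in the manner of Carleman's uniqueness proofs.

Section 2 introduces the notation. The main result is proved in Section 3, and the limit problem is studied in Section 4. Three analytic lemmas and the proofs of two technical estimates are collected in the appendices.

## 2 Notation and basic identities

Throughout, $0<a<1/2$ and $1-a\le b<1$ are fixed and $n$ is large. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

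Let $R(\delta,\theta)=E_\theta(\delta_X-\theta)^2$, and let $r_n$ be the minimax risk on $[a,b]$. Let $\pi_n$ be any least favourable prior and $\delta$ its Bayes rule. Then $R(\delta,\cdot)\le r_n$ on $[a,b]$, with equality on the support of $\pi_n$ [see Ferguson (1967)]. The unconstrained minimax rule is

$$\delta^0_k=\frac{k+\beta}{N},\qquad \beta=\frac{\sqrt n}2,\quad N=n+2\beta,$$

and it has the constant risk $r^0_n=n/(4N^2)$. Put

$$\sigma=\sqrt{na(1-a)},\qquad t=\sigma\log\frac{\theta(1-a)}{a(1-\theta)},\qquad q=\frac{\theta(1-\theta)}{a(1-a)},\qquad w=q^\beta,\qquad\omega=\sqrt{\log w}.$$

Functions of $\theta$ are regarded as functions of $t$, and primes denote derivatives in $t$. Measures are written as generalized densities. The beta prior is proportional to $w\,dt$. We define the measure $\nu$ on $[0,\infty)$ by $\pi_n=w\nu/\int w\,dt$, and set $\mu=\nu-1$. Further let

$$m_k=\int B_{n,k}\,w\,dt,\qquad p_k=\frac{B_{n,k}\,w}{m_k},\qquad H_k[\rho]=\int p_k\,\rho .$$

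Since $p_k$ is proportional to $\theta^{k+\beta}(1-\theta)^{n-k+\beta}$, the functional $H_k$ extends analytically to complex $k$. Let $t_k$ be the point where $\theta=\delta^0_k$, and put

$$h_k=H_k[\nu],\qquad v_k=H_k[\nu'],\qquad u_k=v_k/h_k,\qquad U=E_\theta u_X .$$

From $p_k'=(N/\sigma)(\delta^0_k-\theta)p_k$ we get $\delta_k=\delta^0_k+\sigma u_k/N$. We measure risks by

$$g=(N/\sigma)^2\{r_n-R(\delta,\cdot)\},\qquad d_n=(N/\sigma)^2(r_n^0-r_n)\ge0 .$$

Thus $g\ge0$ on $[a,b]$ and $g\nu=0$. Expanding the square in the risk gives

$$gw=-2(wU)'-w\,E_\theta(u_X^2+d_n).\tag{2.1}$$

Integration against a test measure $\rho$ yields an analogue of the identity of Brown (1971),

$$\int gw\rho=\sum_k m_k\big\{2u_kH_k[\rho']-(u_k^2+d_n)H_k[\rho]\big\}.\tag{2.2}$$

If $\tilde H_j$ is defined like $H_j$, with sample size $n+1$ and the same $w$, then

$$H_k=\delta^0_k\tilde H_{k+1}+(1-\delta_k^0)\tilde H_k,\qquad \tilde H_{k+1}[\rho]-\tilde H_k[\rho]=\frac{\sigma H_k[\rho']}{N\delta_k^0(1-\delta^0_k)}.\tag{2.3}$$

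We use the following consequences of Stirling's formula, valid for $\theta$ and $\delta_k^0$ in a compact part of $(0,1)$. We have $t_{k+1}-t_k\asymp1/\sigma$ and $m_k\asymp w(t_k)/\sigma$. The density $p_k$ is asymptotically normal with mean $t_k$ and variance $1/q$. It satisfies $p_k+|p_k'|\lesssim e^{-c(t-t_k)^2}$, and $|\hat p_k(\xi)|\lesssim e^{-c\xi^2}$ for $|\xi|\le\sigma$.

For all $k$ we have $m_k\ge e^{-C\sqrt n\log n}$ and $|u_k|\lesssim\sqrt n$, and also $\int w\nu\le e^{C\sqrt n}$. Hence terms in which $|\theta-k/n|$ is bounded away from zero contribute $O(e^{-cn})$ below. They are dropped without comment.

By the *inner range* we mean a fixed compact $\theta$-interval $[a,\theta_1]$ with $1/2<\theta_1<1-a$, which may be enlarged when necessary. There $q\ge1$, $\omega^2\asymp t$, and $\omega^2$ is uniformly Lipschitz in $t$.

Given a *base point* $t_*$ in the inner range, let $\theta_*,q,\omega$ denote the values at $t_*$. We introduce a local coordinate $z=x+iy$ for the parameter and for the index by

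$$t=t_*+\omega z/\sqrt q,\qquad k+\beta=N\theta_*+\sigma\sqrt q\,\omega z .$$

The coordinate $z_k$ of $k$ and that of $t_k$ differ by $o(1)$. We write

$$F\preceq A\qquad\text{if}\qquad |F|\le\exp\{\omega^2(A+o(1))\}\quad\text{as }\omega\to\infty,$$

uniformly in $n$ and $t_*$, and locally uniformly in $z$. For bounded complex $\alpha$ and real $k$, let $k'$ be the index with coordinate $z_k+\alpha$. Then

$$H_k[e^{\omega^2\alpha z}\rho]=H_k[e^{\omega^2\alpha z}]\,H_{k'}[\rho],\qquad \big|H_k[e^{\omega^2\alpha(z-z_k)}]\big|=e^{\omega^2(\operatorname{Re}\alpha^2/2+o(1))}.\tag{2.4}$$

For any sequence $(c_k)$ and $\tau=\omega y/(\sigma\sqrt q)$ we have

$$|E_{\theta(x+iy)}c_X|=e^{\omega^2(y^2/2+o(1))}\,\big|E_{\theta(x)}c_Xe^{i\tau X}\big| .\tag{2.5}$$

The exact factor in (2.5) is $|1-\theta+\theta e^{i\tau}|^{-n}$.

## 3 The support of the least favourable prior

For $a\le\theta\le1-a$ let

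$$\psi_a(\theta)=\frac1{2\pi}\Big\{\frac1{2\theta(1-\theta)}\log\frac{\theta(1-\theta)}{a(1-a)}\Big\}^{1/2}.$$

**Theorem 3.1** *Let $0<a<1/2$ and $1-a\le b<1$, and let $\pi_n$ be least favourable on $[a,b]$ for quadratic loss. Then for every interval $I\subset[a,1/2]$*

$$\#(I\cap\operatorname{supp}\pi_n)=n^{3/4}\Big(\int_I\psi_a(\theta)\,d\theta+o(1)\Big).\tag{3.1}$$

*If $b=1-a$, then (3.1) holds for every interval $I\subset[a,1-a]$. In particular the total number of support points is given by (1.1).*

The proof needs two lemmas, which are established in Appendix B.

**Lemma 3.2** *(a) We have $\sum_km_k(u_k^2+d_n)+\int|g|w\,dt+\sup|wU|\lesssim1$. In the inner range and to the left of it, $\nu([t,t+1])\lesssim1$ and $|u_k|\lesssim1+\max(0,-t_k)$.*

*(b) The functions $h-1$ and $v$ are $\preceq y^2/2$, and they are $\preceq|y|-1/2$ for $|y|\le1$. In particular $u\preceq-1/2$ and $u-v\preceq-1$ on the real axis.*

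*(c) Let $\vartheta<1$, and let $k$ be the real index with $t_k=t_*$. Then*

$$|H_k[e^{i\xi t}\mu]|\lesssim e^{-c\omega^2}\qquad\text{for }|\xi|\le\vartheta\sqrt q\,\omega .\tag{3.2}$$

*Moreover $|\mu(I)|\lesssim1/(1+\omega)$ for all intervals $I\subset[t_*,t_*+1]$.*

A sequence of base points is called *admissible* if $t_*\ge n^{1/8}$ and $\theta_*\le1/2$. Powers of $n$ are then $\preceq0$. It is called *degenerate* if in addition, for some $\kappa>0$,

$$g\preceq|y|-1-\kappa\qquad\text{for }|x|\le5,\ |y|\le3/2 .\tag{3.3}$$

Here $n$ may run through any subsequence.

**Lemma 3.3** *For admissible base points, $g\preceq|y|-1$ in $|y|<2$. For degenerate base points there are $\ell,\kappa_1>0$ such that, with $\zeta=\Phi(-\omega z/\ell)$, the sequences*

$$v^-_k=H_k[\zeta\nu'],\qquad v^\circ_k=v_k\,1\{t_k\le t_*\}$$

*satisfy*

$$\sum_km_k\,e^{\kappa_1|t_k|}(v_k^--v_k^\circ)^2\lesssim1 .\tag{3.4}$$

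The central step is that the bound on $g$ in Lemma 3.3 cannot be improved.

**Theorem 3.4** *There is no degenerate sequence of base points.*

**Proof of Theorem 3.1.** We begin with the lower bound. For $\alpha>\pi$ consider the classical test function

$$F(t)=(\alpha^2-t^2)\frac{\cos^2(t/2)}{(\pi^2-t^2)^2}.$$

It is integrable, its Fourier transform vanishes outside $[-1,1]$, and $F\le0$ for $|t|\ge\alpha$. Its integral is positive, because $\int\cos^2(t/2)(\pi^2-t^2)^{-1}dt=0$. With $T=\vartheta\sqrt q\,\omega$, (3.2) gives

$$H_k[F(T(t-t_*))\nu]=(1+o(1))\,\frac{p_k(t_*)}{T}\int F+O(e^{-c\omega^2})>0 .$$

So there is a support point within distance $\alpha/T$ of $t_*$. Letting $\alpha\downarrow\pi$ and $\vartheta\uparrow1$, we see that the gaps in the support have $t$-length at most

$$(1+o(1))\,\frac{2\pi}{\sqrt q\,\omega}.\tag{3.5}$$

In the coordinate $z$ there are therefore at least $(1-o(1))\omega^2/(2\pi)$ points per unit length.

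For the upper bound take admissible base points and the subharmonic functions $\Psi_n=\omega^{-2}\log|g|$ in $|y|<2$. They are locally bounded above by Lemma 3.3. By Hörmander (1983, Theorem 4.1.9), every subsequence has a further subsequence with one of two properties. Either it tends to $-\infty$ locally uniformly, or it converges in $L^1_{loc}$ to a subharmonic function $\Psi$, and then

$$\limsup\,\sup_K(\Psi_n-f)\le\sup_K(\Psi-f)$$

for compact $K$ and continuous $f$. Theorem 3.4 excludes the first case.

Each interior support point is a zero of $g$ of order at least two. By the lower bound, the Riesz measure $\Delta\Psi/(2\pi)$ dominates the measure $dx/\pi$ on the real axis, which is the Riesz measure of $|y|$. Hence $\Psi+1-|y|$ is subharmonic, and it is nonpositive by Lemma 3.3.

If this function were not identically zero, the maximum principle would make it at most $-\kappa<0$ on the rectangle in (3.3). This contradicts Theorem 3.4. So $\Psi=|y|-1$, and the window $|x|\le1$ contains $(1+o(1))\omega^2/\pi$ support points, uniformly over admissible base points.

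It remains to treat $0\le t\le n^{1/8}$. The preceding argument gives a complex point within distance $O(n^{1/16})$ of $n^{1/8}$ at which $|g|\ge\exp(-Cn^{1/8})$. On the disc of radius $4n^{1/8}$ about this point, $|g|\le\exp(Cn^{1/4})$ by (2.1) and the exact form of (2.5). Jensen's formula shows that $g$ has $O(n^{1/4})$ zeros in $[0,n^{1/8}]$.

Summation over windows now gives (3.1), since $\sqrt q\,\omega\,dt/(2\pi)=n^{3/4}\psi_a\,d\theta$. For $b=1-a$ we apply the result also to the reflected prior. $\square$

**Proof of Theorem 3.4.** Suppose that a degenerate sequence is given.

(1) *The weight.* Let $\varepsilon>0$ be small in terms of $a,\kappa,\kappa_1,\ell$, and put

$$J=\lfloor\varepsilon\beta\rfloor,\qquad\chi=\Big(\frac{1-a}{1-\theta}\Big)^J,\qquad W_k=H_k[\chi]=(1-a)^J\prod_{j=1}^J\frac{N-j}{n-k+\beta-j}.$$

Then $e^{c\varepsilon t}\le\chi\le e^{C\varepsilon t}$ for $t\ge0$, and $W_k\asymp\chi(t_k)$ on compact $\theta$-intervals. Since $t_*\asymp\omega^2$, (3.3) and Lemma 3.3 give for real $z$

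$$\begin{aligned}\chi|g|w&\lesssim e^{-c\omega^2}&&(|z|\le4),\\ \chi(\zeta+|\zeta'|)(1+|g|w)&\lesssim e^{-c\omega^2z^2}&&(z\ge4),\\ \chi(1-\zeta+|\zeta'|)&\lesssim e^{-c\omega^2z^2}&&(z\le-4).\end{aligned}\tag{3.6}$$

For large $z$ the trivial bound $|g|\lesssim n$ suffices in the second line. Define

$$\|c\|^2=\sum m_kW_kc_k^2,\qquad\mathcal E=\|v^\circ\|^2,\qquad\mathcal D=\int_0^{t_*}\chi gw\,dt .$$

We shall bound each of $\mathcal E$ and $\mathcal D$ by the other, and conclude that $\mathcal E\lesssim1$.

(2) *Multiplication of a prior by $\chi$.* Expanding $(1-\theta)^{-J}$ in powers of $\theta/(1-\theta)$, we find

$$H_k[\chi\rho]=W_k\,(SH[\rho])_k,\qquad (Sc)_k=\sum_{i=0}^JP_k(i)\,c_{k+i},$$

where the probabilities $P_k(i)$ are given by

$$m_kW_kP_k(i)=(1-a)^J\binom Ji\binom nk\binom n{k+i}^{-1}m_{k+i}.$$

By Jensen's inequality and Vandermonde's identity, $\|Sc\|^2\le\sum m_kW_k\,\varrho_k\,c_k^2$ with

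$$\varrho_k=\frac{(1-a)^J\binom{n+J}k}{W_k\binom nk}=\prod_{j=1}^J\frac{(n+j)(n-k+\beta-j)}{(n-k+j)(N-j)}.$$

Writing $\xi=k/n$, we obtain

$$\log\varrho_k=-\frac{\varepsilon(1-2\xi+\varepsilon\xi)}{4(1-\xi)}+o(1).$$

This is bounded in the inner range, and it is at most $-\varepsilon^2/8+o(1)$ for $\xi\le1/2$. Hence

$$\|Sv^\circ\|\le e^{-\varepsilon^2/17}\|v^\circ\| .\tag{3.7}$$

(3) *Multiplication of a marginal by $W_k$.* Let $\rho^\tau(t)=\rho(t-\sigma\tau)$ and $A_\tau=(1-\theta+\theta e^{-\tau})^{-N}$. A change of variables gives

$$H_k[A_\tau\rho^\tau]=e^{(k+\beta)\tau}H_k[\rho].$$

On $\tau>0$ consider the measure

$$M(d\tau)=\frac{(1-a)^J}{\mathrm B(J,N-J)}\,e^{-(N-J)\tau}(1-e^{-\tau})^{J-1}\,d\tau .$$

Two beta integrals show that $\int e^{(k+\beta)\tau}M(d\tau)=W_k$ and $\int A_\tau M(d\tau)=\chi$. In the first of them $1-e^{-\tau}$ has a beta distribution concentrated at $J/(n-k+\beta)$, which is $O(\varepsilon/\sigma)$.

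From now on we restrict $M$ to $\tau\le1/\sigma$. Then, in the inner range and to the left of it,

$$\int e^{(k+\beta)\tau}M(d\tau)=(1-o(1))W_k,\qquad\int A_\tau M(d\tau)\le\chi .$$

(4) *Two test measures.* Let $\rho_1$ and $\rho_2$ vanish for $t<0$ and satisfy

$$\rho_1'=\chi\zeta\nu',\qquad\rho_2'=\int A_\tau(\zeta\nu')^\tau M(d\tau).$$

Then $H_k[\rho_1']=W_k(Sv^-)_k$ and $H_k[\rho_2']=(1-o(1))W_kv^-_k$.

These sequences are $O(e^{-ct_k^2})$ for $t_k<0$ and negligible beyond the inner range. Together with Lemma 3.2(b) and (3.4), this gives $\sigma^{-1}\sum|H_k[\rho_i']|\lesssim1$. By (2.3), all $H_k[\rho_i]$ are bounded, and so are the limits $\rho_i(+\infty)=\tilde H_{n+1}[\rho_i]+o(1)$. By Lemma 3.2(a), the terms with $u_k^2+d_n$ in (2.2) therefore sum to $O(1)$.

In the other terms we may replace $v^-$ by $v^\circ$ at a cost $O(1)$, by (3.4) and the Cauchy–Schwarz inequality. Both $v^\circ$ and $Sv^\circ$ vanish for $t_k>t_*$. Lemma 3.2 gives $\|(u-v)1\{t_k\le t_*\}\|\lesssim1$. With (3.7) we arrive at

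$$\begin{aligned}\Big|\int gw\rho_1\Big|&\le2e^{-\varepsilon^2/17}\mathcal E+C(1+\sqrt{\mathcal E}),\\ \int gw\rho_2&\ge(2-o(1))\mathcal E-C(1+\sqrt{\mathcal E}).\end{aligned}\tag{3.8}$$

(5) *Evaluation in the parameter space.* Since $\nu'=\mu'$, we have

$$\rho_1=\chi\zeta\mu-Y_1,\qquad\rho_2=\int A_\tau(\zeta\mu)^\tau M(d\tau)-Y_2,$$

where $Y_1'=(\chi\zeta)'\mu$ and $Y_2'=\int(A_\tau\zeta^\tau)'\mu^\tau M(d\tau)$. Fix $\varepsilon_1>0$; constants may now depend on it.

Each of the weights $A=\chi$ and $A=A_\tau$ is increasing, with $A'\lesssim A$ and $|A''|\lesssim A'$. By Lemma 3.2(c), the integral of $A'\zeta\mu$ over $[t,t+1]$ is $O(A'(t)/(1+\omega(t)))$, and likewise for the translates. Summing these bounds and using (3.6), we get $|Y_i|\le C+\varepsilon_1\chi$ for $z\le-4$, and $|Y_i|\lesssim\chi$ for $|z|\le4$. For $z\ge4$ we have $Y_i=-\rho_i(+\infty)+O(1)=O(1)$. Hence

$$\int|gY_i|\,w\,dt\le\varepsilon_1\mathcal D+C .$$

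As $g\nu=0$, it follows that

$$-\int gw\rho_1\ge(1-2\varepsilon_1)\mathcal D-C.\tag{3.9}$$

For $\rho_2$ we apply Lemma A.2 to $F(t)=(A_\tau gw)(t+\sigma\tau)$, at all points $t^\circ$ between a large constant and $t_*+C$. By (2.1), (2.5) and Lemma 3.2, its hypotheses hold with $\Lambda=A_\tau(t^\circ)e^{\omega(t^\circ)^2/2}$. Here we use that $F$ can be negative only at distance $\gtrsim\omega(t^\circ)^2$ from $t^\circ$.

We integrate the conclusion over $t^\circ$, as described after that lemma, and then over $\tau$. The last term of (A.1) contributes $O(\int_0^{t_*+C}\chi e^{-\omega(t)^2/5}dt)=O(1)$. The left end of the range contributes $O(1)$ by Lemma 3.2(a), and the right end does so by (3.6). Thus

$$\iint A_\tau\,gw\,(\zeta\nu)^\tau M(d\tau)\le(2+\varepsilon_1)\int\!\!\int_0^{t_*}A_\tau\,gw\,dt\,M(d\tau)+C .$$

We subtract the same expression with Lebesgue measure in place of $\nu$ and use $\int A_\tau M(d\tau)\le\chi$. This yields

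$$\int gw\rho_2\le(1+3\varepsilon_1)\mathcal D+C.\tag{3.10}$$

Choose $\varepsilon_1$ so small that $(1+3\varepsilon_1)e^{-\varepsilon^2/17}<1-2\varepsilon_1$. Then (3.8)–(3.10) imply $\mathcal E\lesssim1$.

(6) *Passage to the limit.* Along a subsequence $\nu$ converges vaguely to a measure on $[0,\infty)$, again denoted by $\nu$. Put $\lambda=(1-2a)/(2\sqrt{a(1-a)})$. Locally uniformly,

$$w\to e^{\lambda t},\qquad p_k(t)-\varphi(t-t_k)\to0,\qquad m_k\sim e^{\lambda t_k-\lambda^2/2}(t_{k+1}-t_k).$$

Also $d_n\to0$. By Lemma 3.2(a) and dominated convergence, $h_k$ and $v_k$ tend to $h=\varphi*\nu$ and $h'$. In the same way $e^{\lambda^2/2}gw$ tends locally uniformly to the function $\gamma$ in (4.1) below.

Lemma 3.2 and Fatou's lemma give all the hypotheses of Theorem 4.1. But $\mathcal E\lesssim1$ gives $\int_0^\infty e^{(\lambda+c\varepsilon)t}h'^2\,dt<\infty$, which contradicts that theorem. $\square$

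**Remark 3.5** By (3.5), no gap near a point $\theta\in(a,1/2]$ is asymptotically longer than $1/(n^{3/4}\psi_a(\theta))$. By (3.1), this is also the average length. Hence all but $o(n^{3/4})$ of the gaps in $[a,1/2]$ have this length up to a factor $1+o(1)$.

**Remark 3.6** The formula has a simple heuristic explanation. Replacing the beta prior near $\theta$ by a lattice with spacing $s$ lowers the Bayes risk by an amount of exponential order

$$w(\theta)\exp\Big\{-\frac{4\pi^2\theta(1-\theta)}{ns^2}\Big\},$$

relative to the unavoidable loss at the end point. This expression equals one for $1/s=n^{3/4}\psi_a(\theta)$. The theorem says that the exact optimizer uses no finer lattice than this comparison demands.

**Remark 3.7** For $b>1-a$, the bound (3.5) shows that the right side of (3.1) remains a lower bound on $[1/2,1-a]$. We have not proved an upper bound on $(1/2,b]$ in this case. The contraction (3.7) is what ties the argument to the side of the nearer end point.

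## 4 The limit problem at the end point

**Theorem 4.1** *Let $\lambda>0$, and let $\nu\ge0$ be a measure on $[0,\infty)$ with $|\nu(I)-|I||\lesssim(1+t)^{-1/2}$ for all intervals $I\subset[t,t+1]$, $t\ge0$. Put $h=\varphi*\nu$ and $u=h'/h$. Assume that $|h-1|+|h'|\lesssim e^{-\lambda t/3}$ for $t\ge0$, that $|u|\lesssim1+|t|$, and that $e^{\lambda t}u^2$ is integrable. Assume also that*

$$\gamma=-2\big(\varphi*(e^{\lambda t}u)\big)'-\varphi*(e^{\lambda t}u^2)\tag{4.1}$$

*is integrable, is nonnegative on $[0,\infty)$, and satisfies $\gamma\nu=0$. Then*

$$\int_0^\infty e^{(\lambda+s)t}h'(t)^2\,dt=\infty\qquad\text{for every }s>0 .$$

**Proof.** (1) *A reference solution.* By (4.1), $\varphi*(e^{\lambda t}u)$ has a limit at $+\infty$, which we call $2\lambda A$. Let

$$h_0=(1-Ae^{-\lambda t})^2=\varphi*\nu_0,\qquad\nu_0=1-2Ae^{-\lambda^2/2-\lambda t}+A^2e^{-2\lambda^2-2\lambda t}.$$

For large $t$ the function $u_0=h_0'/h_0$ satisfies $2(e^{\lambda t}u_0)'+e^{\lambda t}u_0^2=0$, and $e^{\lambda t}u_0\to2\lambda A$. Fix a large $t_0$ and put

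$$f=h-h_0,\qquad P=e^{\lambda t}(u-u_01_{t\ge t_0}),\qquad Q=e^{\lambda t}(u^2-u_0^21_{t\ge t_0}).$$

Then $Q$ is integrable and $\varphi*P\to0$ at $+\infty$. The function $\gamma+2(\varphi*P)'+\varphi*Q$ is a constant multiple of $\varphi(\cdot-t_0)$. For the test measures $\rho$ used below and $V=\varphi*\rho$, integration by parts gives

$$\int\gamma\rho=2\int PV'-\int QV+O(|V(t_0)|).\tag{4.2}$$

Moreover

$$|e^{-\lambda t}P-f'|+|e^{-\lambda t}Q|\lesssim e^{-\lambda t/3}(|f|+|f'|)\qquad(t\ge t_0).\tag{4.3}$$

Let $s_*$ be the supremum of all $s$ with $\int_0^\infty e^{(\lambda+s)t}f'^2<\infty$. If the assertion fails, then $s_*>0$. We exclude the cases $s_*=\infty$ and $0<s_*<\infty$ in turn.

(2) *The case $s_*=\infty$.* Now $\gamma$ and $\varphi*P$ decay faster than every exponential at $+\infty$. Let $s$ be large, and put

$$\mu=\nu-\nu_0,\qquad\chi=e^{st-s^2/2},\qquad\|F\|^2=\int_{\mathbb R}e^{(\lambda+s)t}F^2,\qquad\mathcal E=\|f'\|^2,\qquad\mathcal D=\int\chi|\gamma| .$$

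Constants in this step do not depend on $s$. Hardy's inequality gives $\|f\|\le2\sqrt{\mathcal E}/s$. If $t_0$ is large, (4.3) then implies

$$\|e^{-\lambda t}P-f'\|+\|e^{-\lambda t}Q\|\le\tfrac15\sqrt{\mathcal E}+e^{Cs}.$$

First take $\rho=\chi\mu$, so that $V=e^{st}f(t+s)$ and $\int\gamma\rho=-\int\chi\gamma\nu_0$. Translation by $s$ multiplies the norm by $e^{-s(s+\lambda)/2}$. Since $\nu_0\ge1/2$ for $t\ge t_0$, (4.2) yields

$$\mathcal D\le e^{Cs-s^2/2}(1+\mathcal E).\tag{4.4}$$

Next let $\rho$ be the primitive of $\chi\,\mu'(\cdot-s)$ which vanishes at $-\infty$. Then $V'=e^{st}f'$, and $\|e^{-st}V\|\le2\sqrt{\mathcal E}/(s-\lambda)$ by Hardy's inequality. So (4.2) gives $\int\gamma\rho\ge\mathcal E-e^{Cs}$. On the other hand, integration by parts shows that

$$|\rho|\le\chi\,\nu(\cdot-s)+e^{Cs}(1+e^{-2\lambda t})\chi .$$

At each $t\ge s$ apply the first bound of Lemma A.3 to $(\chi\gamma)(t+\cdot)$, with $\Omega^2=Kst$. Here $\Lambda\le e^{Cst}$, so the remainder is $O(e^{-t})$ for a large constant $K$. An interval of length $1/\Omega$ at $t$ has $\nu(\cdot-s)$-mass $O((1+t-s)^{-1/2})=O(s/\Omega)$. Hence $\int\chi\gamma\,\nu(\cdot-s)\lesssim s\mathcal D+1$, and

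$$\mathcal E\le e^{Cs}(1+\mathcal D).$$

Together with (4.4) this gives $\mathcal E\le e^{Cs}$ for all large $s$. Thus $f'$ vanishes on a half-line, and $f\equiv0$ by analyticity. This is impossible, because $h$ tends to zero at $-\infty$ and $h_0$ does not.

(3) *The case $0<s_*<\infty$: preparations.* We now put $\mu=\nu-\nu_01_{t\ge0}$ and $f=\varphi*\mu$. This changes $f$ and $f'$ only by $O(e^{-t^2/3})$ for $t\ge0$.

Use the local coordinates of Section 2 with $q=1$ and $\omega^2=(\lambda+s_*)t$. Lemma A.1(a) gives $f,f'\preceq|y|-1/2$ for $|y|\le1$. Since

$$\int e^{i\xi t}\varphi(t-t^\circ)\,\mu=e^{i\xi t^\circ-\xi^2/2}f(t^\circ+i\xi),$$

the measure $\nu-1$ satisfies (3.2) with this larger $\omega$.

For $s>0$ and small $\alpha>0$ define

$$W=e^{st-\alpha t^2/2},\qquad\chi=\frac{(e^{-s^2/2}W)^{1/(1-\alpha)}}{\sqrt{1-\alpha}},\qquad St=s+(1-\alpha)t .$$

Let $\varphi_-$ and $\varphi_+$ be the centred normal densities with variances $1-\alpha$ and $1/(1-\alpha)$. Completing the square gives

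$$\varphi*(\chi\rho)=W\cdot(\varphi_-*\rho)\circ S,\qquad\varphi*(\chi\cdot\rho\circ S^{-1})=W\cdot(\varphi_+*\rho).\tag{4.5}$$

Put $f_\pm=\varphi_\pm*\mu$. With a standard normal variable $Z$ we have

$$f_-(t)=Ef(t+i\sqrt\alpha Z),\qquad f_+(t)=Ef\big(t+\sqrt{\alpha/(1-\alpha)}\,Z\big).\tag{4.6}$$

So for every $s'<s_*$, the functions $f$, $f_\pm$ and their derivatives are $O(e^{-(\lambda+s')t/2})$ on $t\ge0$, uniformly for small $\alpha$.

Take $s<s_*$ and $\rho=\chi\mu$ in (4.2), and let $\alpha\to0$. The right side stays bounded, whence $\int_0^\infty e^{st}\gamma<\infty$. Lemma A.1(a) then gives

$$\gamma\lesssim e^{-s't}\qquad(t\ge0)\quad\text{for every }s'<s_* .\tag{4.7}$$

(4) *The case $0<s_*<\infty$: conclusion.* Let $s=s_*+\varepsilon$, where $\varepsilon$ is small in terms of $\lambda$ and $s_*$. Let $\alpha\to0$ and put $L=4\varepsilon/\alpha$. Constants do not depend on $\alpha$. Define

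$$\mathcal E=\int_0^\infty e^{\lambda t}Wf'^2,\qquad\mathcal D=\int_0^L\chi\gamma .$$

For $t\ge L$ both $W$ and $\chi$ are $O(e^{(s_*-\varepsilon/2)t})$. By step (3), this range contributes $O(1)$ to all the integrals below.

We apply the second bound of Lemma A.3 to $f'(t+\cdot)$, with $\Omega^2=15(\lambda+s_*+1)L$, so that $\alpha\Omega^2=O(\varepsilon)$. Insert it in (4.6). Displacements larger than $\Omega/12$ contribute $O(e^{-\Omega^2})$. Young's inequality then gives

$$\int_0^{L+s}e^{\lambda t}W(f_\pm'-f')^2\le C_0\,\varepsilon\,\mathcal E+C,\tag{4.8}$$

where $C_0$ denotes constants depending only on $\lambda$ and $s_*$.

Let $\rho_1$ and $\rho_2$ vanish for $t<0$, with $\rho_1'=\chi\mu'$ and $\rho_2'=\chi\cdot(\mu\circ S^{-1})'$. By (4.5),

$$V_1'=W\cdot f_-'\circ S,\qquad V_2'=(1-\alpha)^{-1}Wf_+' .$$

Both are $O(e^{(s_*-\lambda)t/2+3\varepsilon t})$ for $t\ge0$. By (4.3) and the integrability of $Q$, formula (4.2) reduces to

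$$\int\gamma\rho_i=2\int_0^\infty e^{\lambda t}f'V_i'+O(1).$$

On $[0,L]$ we have $St-t\ge s_*/2$, so the weight $e^{\lambda t}W$ grows by a factor of at least $e^{\lambda s_*/2}$ from $t$ to $St$. The Cauchy–Schwarz inequality and (4.8) give

$$\Big|\int\gamma\rho_1\Big|\le2e^{-\lambda s_*/4}(1+C_0\sqrt\varepsilon)\,\mathcal E+C,\qquad\int\gamma\rho_2\ge2(1-C_0\sqrt\varepsilon)\,\mathcal E-C.\tag{4.9}$$

The measures $\rho_1$ and $\rho_2$ differ from $\chi\mu$ and $\chi\cdot\mu\circ S^{-1}$ by primitives of $\chi'\mu$ and $\chi'\cdot\mu\circ S^{-1}$. The $\mu$-mass of intervals of length at most one tends to zero at infinity. Hence these primitives are at most $C+\varepsilon\chi$ in modulus on $[0,L]$, and they are $O(e^{(s_*-\varepsilon/3)t})$ beyond $L$.

For $\rho_1$ we use $\gamma\nu=0$. For $\rho_2$ we use Lemma A.2 with $F=(\chi\gamma)\circ S$ and $\Lambda=\chi e^{\lambda t-\omega^2/2}$, evaluated at $t^\circ\le L$. The remainder $\Lambda e^{-0.7\omega^2}=\chi e^{-s_*t-\omega^2/5}$ has a bounded integral. With (4.7) we obtain

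$$-\int\gamma\rho_1\ge(1-2\varepsilon)\mathcal D-C,\qquad\int\gamma\rho_2\le(1+3\varepsilon)\mathcal D+C .$$

For small $\varepsilon$, these inequalities and (4.9) show that $\mathcal E$ stays bounded as $\alpha\to0$. Hence $\int_0^\infty e^{(\lambda+s_*+\varepsilon)t}f'^2<\infty$, contrary to the definition of $s_*$. $\square$

## A Appendix: Auxiliary results

**Lemma A.1** *(a) Let $F$ be analytic with $F\preceq A_1$ on a closed rectangle in the $z$-plane which is symmetric about the real axis. Assume that the means of $|F|$ over its real subintervals of length $1/\omega$ are $\preceq A_0\le A_1$. Then $F\preceq A_0+(A_1-A_0)\Upsilon$ in the interior. Here $\Upsilon$ is the harmonic measure of the three non-real sides in each half of the rectangle, and $\Upsilon=0$ on the axis. If the hypotheses hold on the whole strip $|y|\le Y$, one may take $\Upsilon=|y|/Y$.*

*(b) Let $F$ be an analytic function of the index with $F\preceq Ay^2-c(x-x_0)^2$. Take sums and integrals over $|x-x_0|\le K$, with half-integers as end points. Then $\sigma^{-1}(\sum F(k)-\int F\,dk)\preceq A-cK^2$. For $0\le s\le1$ and $|\tau|\le\pi$,*

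$$\sigma^{-1}\Big|\sum F(k)e^{i\tau k}\Big|\le e^{\omega^2(As^2+o(1))-s\sigma\sqrt q\,\omega|\tau|}+e^{\omega^2(A-cK^2+o(1))}.$$

**Proof.** (a) For a suitable $o(1)$, the positive part of $\log|F|-\omega^2(A_0+o(1))$ has a bounded integral over the real side. At points off the axis harmonic measure has a bounded density, so the bound follows from the subharmonicity of $\log|F|$. The sub-mean inequality on small circles extends it to the axis. For the last assertion let the rectangle become long.

(b) Apply the residue theorem with the kernels $1/(e^{\pm2\pi ik}-1)$ on the rectangles of half-height $1$ and $s$, respectively. The vertical sides give the terms containing $K$. On the horizontal sides one gains the factor $e^{-2\pi|\operatorname{Im}k|}$ in the first case, which is negligible because $\sigma/\omega\to\infty$. In the second case one gains $e^{-|\tau||\operatorname{Im}k|}$. $\square$

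The constant $2$ in the next lemma is essential for (3.10).

**Lemma A.2** *Let $t^\circ$ be a base point with values $q\ge1$ and $\omega\to\infty$. Let $p$ be the density $p_k$ with $t_k=t^\circ$, or $p=\varphi(\cdot-t^\circ)$ in Section 4. Assume that $\nu-1$ satisfies (3.2) with $\vartheta=0.9$. Put $G(t)=e^{-(t-t^\circ)^2/2}$ and $D(t)=1+(t-t^\circ)^2$. Let $F$ be analytic for $|\operatorname{Im}t|\le\omega$ and real on the axis, with*

$$\int|F(t+iy)|\,DG\,dt\le\Lambda e^{qy^2/2+o(\omega^2)}\quad(|y|\le\omega),\qquad FG\ge-\Lambda e^{-\omega^2}/D .$$

*Then*

$$\int FGp\,\nu\le2\int FGp\,dt+\frac C\omega\int|F|G\,dt+C\Lambda e^{-0.7\omega^2}.\tag{A.1}$$

As a function of $t^\circ$, the kernel $\sqrt{1+1/q}\,G(t)p(t)$ is asymptotically a normal density centred at $t$, with uniformly Gaussian tails. We multiply (A.1) by $\sqrt{1+1/q}$ and integrate over a range of $t^\circ$ on which $\omega$ is large. This gives $\int F\nu\le(2+\varepsilon_1)\int F\,dt$ over that range, up to the integral of the last term and Gaussian tails at the two ends.

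**Proof.** Put $T=\sqrt q\,\omega$ and $\Lambda_1=\Lambda e^{-0.7\omega^2}$, and translate $t^\circ$ to the origin. Shift the contour by $0.85\,\omega/\sqrt q$. This bounds the Fourier transform of $FG$ and its first two derivatives by

$$\Lambda\exp\{(0.7225+o(1))\omega^2-0.85\,\omega|\xi|/\sqrt q\}.$$

Hence a smooth cut-off of the transform between $1.7\,T$ and $1.75\,T$ changes $FG$ by $O(\Lambda_1/D)$. Add $C\Lambda_1$ times a fixed integrable band-limited majorant of $1/D$. We obtain a function $F_1\ge\max(FG,0)$ with spectrum in $[-1.75\,T,1.75\,T]$ and $\int(F_1-FG)\lesssim\Lambda_1$.

By the Fejér–Riesz theorem for entire functions [Boas (1954), Section 7.5], such a nonnegative integrable function has the form $F_1=|f|^2$, where $f\in L^2$ has spectrum in $[0,1.75\,T]$. Split the spectrum at a point of $[0.86\,T,0.89\,T]$, so that $f=f_1+f_2$. The functions $|f_i|^2$ have spectrum in $[-0.9\,T,0.9\,T]$. Since $\nu\ge0$, (3.2) gives

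$$\int F_1p\,\nu\le2\int(|f_1|^2+|f_2|^2)\,p\,\nu=2\int F_1p\,dt-4\operatorname{Re}\int f_1\bar f_2\,p\,dt+O(Te^{-c\omega^2})\int F_1 .$$

Choose the splitting point uniformly at random. It separates two frequencies $\xi,\xi'$ with probability $O(|\xi-\xi'|/T)$. Since $\int_{|\xi|\le2T}|\xi||\hat p(\xi)|\,d\xi\lesssim1$, Young's inequality shows that the mean modulus of the cross term is $O(T^{-1}\int F_1)$. This proves (A.1). $\square$

The last lemma is a local form of Bernstein's inequality.

**Lemma A.3** *Let $F$ be entire with $\int|F(x+iy)|e^{-x^2/2}dx\le\Lambda e^{y^2}$ for all $y$. For $\Omega\ge1$ put*

$$\mathcal M=\int|F(x)|\,e^{-x^2/2}\,\frac{\Omega\,dx}{(1+\Omega|x|)^{2}}.$$

*Then, with absolute constants and for $|z|\le\Omega/12$,*

$$|F(0)|\lesssim\mathcal M+\Lambda e^{-\Omega^2/15},\qquad|F(z)-F(0)|\lesssim\Omega|z|e^{4\Omega|z|}\mathcal M+\Lambda e^{-\Omega^2/15}.$$

**Proof.** Let $F_1=Fe^{-z^2/2}$. A contour shift by $\Omega/3$ gives $|\hat F_1(\xi)|\le\Lambda e^{\Omega^2/6-\Omega|\xi|/3}$. Let $K$ have a smooth Fourier transform which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $|z|\le\Omega/12$ we then have

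$$F_1(z)=\int F_1(x)\,\Omega K(\Omega(z-x))\,dx+O(\Lambda e^{-\Omega^2/12}).$$

Now use $|K(x)|\lesssim(1+|x|)^{-2}$ and $|K(x+z)-K(x)|\lesssim|z|e^{3|z|}(1+|x|)^{-2}$, and multiply by $e^{z^2/2}$. $\square$

## B Appendix: Proofs of Lemmas 3.2 and 3.3

**Proof of Lemma 3.2.** (1) The prior proportional to $w\rho$ has Bayes risk

$$r_n^0-\frac{\sigma^2}{N^2\int w\rho}\sum_km_k\frac{H_k[\rho']^2}{H_k[\rho]} .$$

We compare $\pi_n$ with the truncated beta prior, in the spirit of Braess and Dette (2004). Let $\rho$ be the indicator of $[0,t(b)]$. Then $\int w\rho\sim\int w$ and $H_k[\rho']=p_k(0)-p_k(t(b))$.

We have $m_kp_k(0)=B_{n,k}(a)$. The formula for $p_k'/p_k$ on $[0,1]$ gives $p_k(0)/H_k[\rho]\lesssim\exp(C|k-na|/\sqrt n)$. So the end point $a$ contributes $O(1)$ to the sum. The same holds for $b$, since $w(t(b))\le1$. Therefore

$$\sum_km_kh_ku_k^2=d_n\int w\,dt\lesssim1 .\tag{B.1}$$

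(2) Put $s_j=\tilde H_j[\nu]^{1/2}$ and $j_0=\lfloor n/2\rfloor$. By (2.3) and (B.1),

$$\sum_km_k\{\delta_k^0(1-\delta_k^0)\}^2(s_{k+1}-s_k)^2\lesssim\sigma^{-2}.$$

The sequence $m_k$ is symmetric and unimodal, so the Cauchy–Schwarz inequality gives $m_k(\sqrt{h_k}-s_{j_0})^2\le n^C$ for all $k$. Since $\sum m_kh_k=\sum m_k=\int w$, it follows that $(s_{j_0}-1)^2\le n^C/\int w$. This is $\preceq-1$, as one sees by treating $\omega^2\le n^{1/4}$ and $\omega^2>n^{1/4}$ separately.

In the inner range the Cauchy–Schwarz inequality gives more precisely

$$(s_j-s_{j_0})^2\lesssim\Big|\int_{t_j}^{t_{j_0}}\frac{dt}w\Big|\lesssim\frac{1+t_j}{w(t_j)} .$$

Hence $h_k\lesssim1$, which implies $\nu([t,t+1])\lesssim1$, and $h_k-1\preceq-1/2$ at the integers. By (B.1), the means of $v_k^2$ over $t$-intervals of bounded length are $\preceq-1$.

(3) The local bound on $\nu$ and (2.4) give $h,v\preceq y^2/2$. Apply Lemma A.1(b) to $(h-1)^2e^{-\omega^2(z-x_0)^2}$ and $v^2e^{-\omega^2(z-x_0)^2}$. This turns the bounds at the integers into bounds for means over real intervals. Lemma A.1(a) then proves (b).

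By (2.4), for $\xi=y\sqrt q\,\omega$ with $|y|\le1$,

$$H_k[e^{i\xi t}\mu]\preceq-\tfrac12y^2+|y|-\tfrac12=-\tfrac12(1-|y|)^2 .$$

This is (3.2). Selberg's majorant and minorant of an interval have spectrum in $[-T,T]$ and $L^1$-error $2\pi/T$ [see Vaaler (1985)]. With $T=\omega/2$ they give $|\int_Ip_k\mu|\lesssim1/\omega$. An integration by parts removes the factor $p_k$, and (c) follows.

(4) By (b), $u_k$ is bounded in the inner range for $t_k\ge C$. The Bayes rule $\delta$ is nondecreasing and at least $a$, which gives the stated bound on $u_k$ for smaller $k$. Hence $|g|\lesssim1+t^2$ for $t<0$, where $w\le e^{-c|t|}$.

The same estimate holds to the right of $b$ if $b=1-a$, by reflection. If $b>1-a$, we use $|g|\lesssim n$ and $\int_{\theta>b}w\lesssim e^{-c\sqrt n}$ instead. So the integral of $|g|w$ outside $[a,b]$ is bounded. Formula (2.2) with $\rho=1$ now gives

$$\sum_km_k(u_k^2+d_n)+\int_{a\le\theta\le b}gw\,dt\lesssim1 .$$

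Integration of (2.1) bounds $wU$, and (a) is proved. $\square$

**Proof of Lemma 3.3.** (1) Let $V=E_\theta v_X$ and $\Gamma(x,y)=E_{\theta(x)}v_Xe^{i\tau X}$, with $\tau$ as in (2.5). As a function of the index with coordinate $x'+iy'$, the product $B_{n,k}(\theta(x))v_k$ is $\preceq y'^2-(x'-x)^2/2$. Lemma A.1(b) with $s=\min(|y|/2,1)$ and large $K$ gives

$$\Gamma\preceq-y^2/4\quad(|y|\le2),\qquad\Gamma\preceq-1\quad\text{uniformly for }|y|\ge2,\ |\tau|\le\pi.\tag{B.2}$$

By (2.5), $V\preceq y^2/4$ for $|y|\le2$. By (2.5) and Lemma 3.2,

$$U-V\preceq y^2/2-1,\qquad E_\theta(u_X^2+d_n)\preceq y^2/2-1.\tag{B.3}$$

So $U\preceq1$ for $|y|\le2$, while $U\preceq-1$ on the real axis by Lemma 3.2(a). Lemma A.1(a) and (B.3) give $U,V\preceq|y|-1$. Then (2.1) and Cauchy's estimate give the same bound for $g$.

(2) Assume now (3.3), with $\kappa\le1/8$ without loss of generality. Integrate (2.1) vertically from the real axis and use (B.3). For $|x|\le5$ and $1/2\le|y|\le3/2$ this gives $V\preceq|y|-1-\kappa$.

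For all $|y|\le2$ we already know that $\Gamma\preceq-\frac12-\frac12(|y|-1)^2$. With (B.2) it follows that $\Gamma\preceq-1/2-\kappa$ for all $|\tau|\le\pi$. Fourier inversion in $\tau$ at $\theta=\delta^0_k$ gives $v_k\preceq-1/2-\kappa$ for integers $k$ with $|z_k|\le4$. We apply Lemma A.1 as before, now on the rectangle $|x|\le3$, $|y|\le2$, and obtain

$$v\preceq-\tfrac12-\kappa+C|y|\qquad(|x|\le5/2,\ |y|\le1).\tag{B.4}$$

(3) Let $K_{z'}$ be the normal density in $z$ with mean $z'$ and standard deviation $\ell/\omega$. Then $\zeta=\int_{z'<0}K_{z'}\,dz'$. Up to sign, $v_k^--v_k^\circ$ is therefore the integral of $H_k[K_{z'}\nu']$ over those $z'$ which the base point separates from $t_k$.

Put $\Delta=|z'-z_k|$ and $\ell_1=1+\ell^2$, and suppose first that $\Delta$ is bounded. Up to a factor $\preceq0$, the function $K_{z'}$ is the integral of $\exp\{\omega^2(\ell^2\alpha^2/2+\alpha(z-z'))\}$ over any vertical line in the $\alpha$-plane. Take the line $\alpha=(z'-z_k)/\ell_1+iy$. By (2.4), the resulting integrand for $H_k[K_{z'}\nu']$ has modulus

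$$\exp\Big\{\omega^2\Big(-\frac{\Delta^2}{2\ell_1}-\frac{\ell_1y^2}2+o(1)\Big)\Big\}\,|v(z_k+\alpha)| .$$

The range $|y|\ge1$ contributes $\preceq-\ell^2/2$, by the local bound on $\nu$. If $\Delta\ge2$, Lemma 3.2(b) bounds the remaining part by

$$\preceq-\frac12+\frac{1-\Delta^2}{2\ell_1}\le-\frac12-\frac3{2\ell_1}.$$

If $\Delta\le2$, then $|\operatorname{Re}(z_k+\alpha)|\le2+o(1)$, and (B.4) gives the bound $\preceq-\frac12-\kappa+C^2/(2\ell_1)$. We fix $\ell$ so large that all these exponents are at most $-\frac12-\kappa_2$ for some $\kappa_2>0$.

For $\Delta$ beyond a sufficiently large constant, the Gaussian tails of $p_k$ and $K_{z'}$ give directly

$$|H_k[K_{z'}\nu']|\le n^Ce^{-c\omega^2\Delta^2/\ell_1},$$

up to negligible terms. Consequently $v^--v^\circ\preceq-\frac12-\kappa_2$ for bounded $z_k$, and this difference decays like $e^{-c\omega^2z_k^2/\ell_1}$ for large $|z_k|$. Finally $m_k\lesssim e^{\omega^2+C\omega|z_k|}$ and $|t_k|\lesssim\omega^2+\omega|z_k|$ on compact $\theta$-intervals. Hence (3.4) holds for small $\kappa_1$. $\square$
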